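# Consecutive Averaging Recovers Branching Potential Flows: Optimal Wasserstein Rates up to Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Subdivision schemes built from optimal transport averages turn a sequence of point clouds into a curve of measures. We determine how close this curve is to the process that produced the data. Suppose that a population follows the gradient of a time-dependent semiconvex potential, so that trajectories may split, and that its trajectories are $C^r$ in mean square. Snapshots have small spacing $h$ and arbitrary errors of size $\varepsilon$ in $W_2$. At interior times, the Wasserstein four-point scheme then has error $O(\varepsilon+h^r)$ for $1<r\le3$, and so does the Wasserstein Lane–Riesenfeld algorithm for $1<r\le2$. No method has a better worst-case rate. The constants do not depend on the dimension, the number of points or the refinement level. For $r\le 2$, the Lane–Riesenfeld algorithm also recovers the law of entire trajectories, with error $O(\varepsilon/h+h^{r-1})$. Finally, the worst-case order of the four-point scheme is exactly three, although its linear counterpart has order four. The loss occurs for noiseless planar clouds of order $h^{-3}$ points moving under a linear gradient field.

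## 1 INTRODUCTION

A differentiating cell population is usually observed by destroying samples of it at a few times. The data are unordered point clouds, and *trajectory inference* asks for the intermediate distributions and for the paths of individual cells. Optimal transport (OT) supplies the missing correspondences. Schiebinger et al. (2019) chain optimal plans between consecutive clouds. Chen et al. (2018) and Benamou et al. (2019) define variational splines, and Chewi et al. (2021) draw Euclidean splines through the chained points.

Banerjee et al. (2025) and Baccou and Liandrat (2024) instead replace the averages in a subdivision scheme by OT averages. The former paper introduces the Wasserstein Lane–Riesenfeld (WLR) algorithm and a Wasserstein four-point scheme, with dividing populations as the main application. It proves convergence to a continuous curve, and Dyn and Sharon (2025) develop such results in general metric spaces. For a Lipschitz curve, contractivity alone places the limit within $O(\varepsilon+h)$ of the truth. Returning the nearest snapshot does equally well. This leaves open whether the schemes actually infer the motion, particularly when mass splits.

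The usual tools do not settle this question. Proximity analysis (Wallner and Dyn, 2005; Dyn et al., 2010) needs a smooth average, whereas the OT average of point clouds is discontinuous. A single transport problem is Lipschitz stable near a bi-Lipschitz optimal map (Manole et al., 2024). However, a dividing population need not admit a map, and a constant lost at each refinement would compound without bound.

We work with $W_2$, densely sampled data and times away from the ends of the observation interval. Our contributions are:

1. **Optimal recovery of the population.** For flows of semiconvex potentials with $C^r$ trajectories, every contractive averaging scheme of linear order $q$ has error $O(\varepsilon+h^r)$ for $1<r\le\min(q,3)$ (Theorem 1). No density is required, and the velocity field may be discontinuous. The bound also holds for suitably Hölder gradient fields, which allow merging. The rate is minimax optimal. For the Hölder class in dimension at least five, it also gives the optimal rate for a fixed budget of sampled cells (Theorem 2).

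2. **Recovery of trajectories through division.** For semiconvex potentials, the paths traced by WLR converge in law to the true paths at an explicit rate, uniformly in the refinement level (Theorem 3). Branches may leave at an angle.

3. **The exact order of the four-point scheme.** Its worst-case order is three rather than four, even for exact, uniformly weighted data from a linear gradient field (Theorem 4).

The closest accuracy result we know is the second-order bound of Chewi et al. (2021) for transport splines through exact Gaussian data. Lavenant et al. (2024) prove consistency of an entropic estimator for gradient diffusions, and Kim (2026) studies forecasting by matching sampled snapshots. Our comparison of an optimal plan with a competitor is in the spirit of the stability arguments of Gigli (2011), Li and Nochetto (2021) and Manole et al. (2024). The new ingredients are a moving frame in which the errors of all refinements are summable, and a Wronskian identity that accounts for the number three.

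Section 2 fixes the setting. Section 3 treats the distributions, Section 4 the trajectories, and Section 5 the loss of fourth order.

## 2 PRELIMINARIES

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random vectors in $\mathbb R^d$. We use the gluing lemma for couplings without comment (Villani, 2008).

### 2.1 Problem formulation

The true process is a random path
$$X_t=X_0+\int_0^tV_s\,ds,\qquad t\in[-1,2],$$
with $\|X_0\|$ and $\sup_t\|V_t\|$ finite. Let $\mu_t$ be the law of $X_t$. At the times $jh\in[-1,2]$ we observe measures $\hat\mu_j$ with
$$W_2(\hat\mu_j,\mu_{jh})\le\varepsilon .$$
The errors are otherwise arbitrary. They may come from sampling, from measurement, or from merging cells into weighted supercells. We reconstruct the process on $[0,1]$.

For $1<r\le3$ put $m=\lceil r\rceil-1$. We say that $X$ is **$C^r$ with constant $A$** if $t\mapsto X_t$ has $m$ derivatives in $L^2$, the first being $V$, and
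$$\|X^{(m)}_t-X^{(m)}_s\|\le A|t-s|^{r-m}.$$

Snapshots cannot detect a motion that preserves the distribution, so we assume that the velocity comes from potentials $\psi_t:\mathbb R^d\to\mathbb R$. We use either of two conditions, with $L\ge0$.

**(D) Division.** For each $t$, the function $\psi_t+\frac L2|\cdot|^2$ is convex and $V_t\in\partial\psi_t(X_t)$ almost surely. That is,
$$\psi_t(y)\ge\psi_t(X_t)+V_t\cdot(y-X_t)-\tfrac L2|y-X_t|^2\quad\text{for all }y. \tag{1}$$

**(H) Hölder field.** For each $t$, $V_t=\nabla\psi_t(X_t)$ almost surely, and
$$|\nabla\psi_t(x)-\nabla\psi_t(y)|\le L|x-y|+A^{1/r}|x-y|^{1-1/r}.$$

Both conditions include all Lipschitz gradient fields. Under (D), particles descend the landscape $-\psi_t$, whose ridges may be arbitrarily sharp. Condition (H) allows both splitting and merging. Total mass is always conserved.

**Example.** Cells wait at the origin and leave at a random time $S\in[0,1]$ in a random unit direction $U$. The process $X_t=(t-S)_+U$ satisfies (D) with $\psi=|x|$. It is $C^{3/2}$ if $S$ has a bounded density. The process $X_t=(t-S)_+^3U$ satisfies (D) with $\psi=\frac95|x|^{5/3}$, and it is $C^3$ in the above sense for every law of $S$.

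### 2.2 Subdivision through consecutive averaging

For $\alpha\in\mathbb R$, let $\operatorname{av}_\alpha(\sigma,\sigma')$ be the law of $(1-\alpha)Y+\alpha Y'$, where $(Y,Y')$ is a $W_2$-optimal coupling of $\sigma$ and $\sigma'$. Our upper bounds hold for every choice of optimal couplings.

A *scheme* is a local, shift-invariant rule that doubles the density of a sequence of measures by a fixed finite composition of averages. Starting from $\nu^{(0)}_{jh}=\hat\mu_j$, it produces measures $\nu^{(k)}_t$ on grids of spacing $h_k=2^{-k}h$. Each grid may be offset from the preceding one by a fixed multiple of the spacing. The scheme has *order* $q$ if, on Dirac masses, it maps the samples of any polynomial of degree less than $q$ to samples of the same polynomial.

Take a finite block of consecutive inputs to one refinement step. Its *nodes* are these inputs and all averages computed from them. Consider pseudometrics $D$ on the nodes such that, whenever $c=\operatorname{av}_\alpha(a,b)$,
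$$D(a,c)\le|\alpha|D(a,b)+\delta,\qquad D(c,b)\le|1-\alpha|D(a,b)+\delta. \tag{2}$$
The scheme is *contractive* if there are $\rho<1$ and $C$ such that $D\le e$ on consecutive inputs implies $D\le\rho e+C\delta$ on consecutive outputs. Taking $D=W_2$ and $\delta=0$ gives convergence to a continuous curve $\nu_t$, as in Banerjee et al. (2025).

Both of their schemes are contractive.

* **WLR of degree $M\ge1$** inserts the midpoint of each consecutive pair. It then replaces the sequence by its consecutive midpoints $M-1$ times, each midpoint receiving the average of the two times. Insertion gives distances at most $e/2+\delta$, and each further round adds at most $2\delta$. Thus $\rho=1/2$, and the order is $q=2$.

* **The four-point scheme** keeps the inputs $\sigma_j$ and inserts $\operatorname{av}_{1/2}(a,b)$, where
$$a=\operatorname{av}_{-1/8}(\sigma_j,\sigma_{j-1}),\qquad b=\operatorname{av}_{-1/8}(\sigma_{j+1},\sigma_{j+2}).$$
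Here $D(a,b)\le5e/4+2\delta$, so consecutive outputs are within $3e/4+3\delta$. The order is $q=4$ (Dyn et al., 1987).

Fix $K\ge2$ so that each output at level $k+1$ depends only on inputs within time $Kh_k/2$ of it. Then, for any $t$, the level-$(k+1)$ measures within $Kh_{k+1}$ of $t$ depend only on the level-$k$ measures within $Kh_k$ of $t$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the scheme.

## 3 ACCURACY OF CONSECUTIVE AVERAGING

**Theorem 1.** *Fix a contractive scheme of order $q\ge2$, and let $1<r\le\min(q,3)$. Suppose that $X$ is $C^r$ with constant $A$, that it satisfies (D) or (H), and that $(1+L)h\le c$. Then, for every level $R$ and every grid time $t\in[0,1]$ of that level,*
$$W_2(\nu^{(R)}_t,\mu_t)\le C(\varepsilon+Ah^r).$$
*The same bound holds for the limit curve at every $t\in[0,1]$. Only snapshots within time $Ch$ of $t$ need be counted in $\varepsilon$.*

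The proof occupies Sections 3.1–3.3. We subtract the true motion from every measure that the scheme computes, and show that the remainders satisfy (2) with a summable error.

### 3.1 Comparing two copies of the process

Let $X$ and $X'$ be copies of the true path, coupled in an arbitrary way, and put $Z=X-X'$. Conditions (D) and (H) enter only through the following property, required for every such coupling:
$$\|\dot Z_t\|\le\Lambda(\|Z_t\|+\ell),\qquad |\langle \dot X_t+\dot X'_t,Z_t\rangle|\le\Lambda(\|Z_t\|+\ell)^2. \tag{G}$$
It says that above the length scale $\ell$, the velocity behaves like a Lipschitz gradient field.

**Lemma 1.** *(a) If $V_t=\nabla\psi_t(X_t)$ and $|\nabla\psi_t(x)-\nabla\psi_t(y)|\le\Lambda_0(|x-y|+\ell)$, then (G) holds with $\Lambda=2\Lambda_0$.*

*(b) Let $X$ be as in Theorem 1, and let $0<\tau\le1/4$ with $L\tau\le1$. Then (G) holds on $[-1/2,2]$ with $\Lambda=C_1/\tau$ and $\ell=A\tau^r$, where $C_1$ is an absolute constant.*

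*Proof.* (a) The first inequality is immediate. Integrating $\nabla\psi_t$ along a segment gives
$$\big|(\nabla\psi_t(x)+\nabla\psi_t(y))\cdot(x-y)-2(\psi_t(x)-\psi_t(y))\big|\le2\Lambda_0(|x-y|+\ell)|x-y|.$$
Set $x=X_t$ and $y=X'_t$ and take expectations. The potential terms cancel because the two laws agree.

(b) Under (H), Young's inequality gives $A^{1/r}s^{1-1/r}\le(s+A\tau^r)/\tau$, so (a) applies.

Under (D), $\psi_t(X_t)$ is integrable. Indeed, semiconvexity bounds it from below, and (1) with $y=0$ bounds it from above. Use (1) with $y=X'_t$, and then exchange the copies. This shows that
$$p=\langle V_t,Z_t\rangle+\tfrac L2\|Z_t\|^2\ge0,\qquad p'=-\langle V'_t,Z_t\rangle+\tfrac L2\|Z_t\|^2\ge0.$$
Therefore
$$|\langle V_t+V'_t,Z_t\rangle|=|p-p'|\le p+p'=\langle\dot Z_t,Z_t\rangle+L\|Z_t\|^2. \tag{3}$$
The right side is nonnegative, so $\|Z_s\|\le e^{L(t-s)}\|Z_t\|$ for $s\le t$. Taylor's formula gives
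$$\big\|2\tau\dot Z_t-(3Z_t-4Z_{t-\tau}+Z_{t-2\tau})\big\|\le CA\tau^r.$$
Hence $\|\dot Z_t\|\le C(\|Z_t\|+A\tau^r)/\tau$. Substituting this in (3) gives the second inequality of (G). ∎

For the next two lemmas, move the time of interest to $0$. Assume that $X$ is $C^r$ with $r\le 3$ and satisfies (G) on $[-Kh,Kh]$. Put
$$\kappa=\sqrt{\Lambda h}\le1,\qquad \eta=Ah^r.$$
A *stencil* is a functional $fX=\sum_ic_iX_{s_i}$ with $|s_i|\le Kh$, $\sum c_i=1$ and $\sum|c_i|\le C$. For linear functionals $f,g$ of the path, define
$$\Omega(f,g)=\langle fX+fX',gZ\rangle=\langle fX',gX\rangle-\langle fX,gX'\rangle .$$
The two expressions agree because $X$ and $X'$ have the same law. Thus $\Omega$ is antisymmetric, and
$$|\Omega(f,g)|\le2\|fX\|\,\|gZ\|. \tag{4}$$

**Lemma 2.** *Let $f,g$ be stencils and $z=\|Z_0\|+\ell$. Then*
$$\|fZ-Z_0\|\le C\kappa^2z,\qquad |\Omega(f,g)|\le C(\kappa^2z^2+\eta z+\eta^2).$$

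*Proof.* By (G) and Grönwall's inequality, $\|Z_t\|+\ell\le Cz$ and $h\|\dot Z_t\|\le C\kappa^2z$ for $|t|\le Kh$. The first estimate follows.

Define $p_0X=X_0$, $p_1X=h\dot X_0$ and $p_2X=h^2\ddot X_0/2$, with $p_2=0$ if $r\le2$. For $|s|\le K$ put
$$P_s=p_0+sp_1+s^2p_2,\qquad \dot P_s=p_1+2sp_2 .$$
Taylor's formula gives $\|X_{sh}-P_sX\|+\|h\dot X_{sh}-\dot P_sX\|\le C\eta$. By (4) and antisymmetry, making these substitutions in the arguments of $\Omega$ changes its value by at most $C\eta(z+\eta)$. The second inequality of (G) therefore yields
$$|\Omega(P_s,\dot P_s)|\le C(\kappa^2z^2+\eta z+\eta^2).$$
Writing $\Omega_{ij}=\Omega(p_i,p_j)$, we have the Wronskian identity
$$\Omega(P_s,\dot P_s)=\Omega_{01}+2s\,\Omega_{02}+s^2\,\Omega_{12}. \tag{5}$$
Evaluation at $s=-1,0,1$ bounds all three coefficients. This bounds $\Omega(P_s,P_{s'})$ for all $|s|,|s'|\le K$. Undo the substitution and sum over the two stencils. ∎

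### 3.2 Optimal transport in a moving frame

A *marking* of a measure $\sigma$ consists of a stencil $f$ and a joint law of $(X,\xi)$, where $X$ is a copy of the true path and $fX+\xi$ has law $\sigma$. Its *radius* is $\|\xi\|$. Its *pull-back* is
$$\tilde\sigma=\operatorname{law}(X_0+\xi).$$
Clearly $W_2(\tilde\sigma,\mu_0)\le\|\xi\|$. For marked measures put $D(a,b)=W_2(\tilde\sigma_a,\tilde\sigma_b)$, which is a pseudometric.

**Lemma 3.** *Suppose that $\kappa\le c$. Let $\sigma_a,\sigma_b$ have markings with stencils $f,g$ and radii at most $B$, where $B\ge\ell+\eta$. For $|\alpha|\le C$, the measure $\sigma_c=\operatorname{av}_\alpha(\sigma_a,\sigma_b)$ has a marking with stencil $(1-\alpha)f+\alpha g$ and radius at most $CB$, for which (2) holds with*
$$\delta=C\big(\kappa B+\sqrt{\eta B}\big).$$

*Proof.* Couple the markings $(X,\xi)$ and $(X',\xi')$ arbitrarily. Put
$$Y=fX+\xi,\quad Y'=gX'+\xi',\quad \tilde Y=X_0+\xi,\quad \tilde Y'=X'_0+\xi'.$$
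Since $\|gX'\|=\|gX\|$,
$$\|fX-gX'\|^2=\|(f-g)X\|^2+\langle fZ,gZ\rangle+\Omega(f,g).$$
Also, $fX-gX'=(f-g)X+gZ=(f-g)X'+fZ$. Consequently
$$\|Y-Y'\|^2=\Gamma+\langle fZ,gZ\rangle+2\langle gZ,\xi\rangle-2\langle fZ,\xi'\rangle+\|\xi-\xi'\|^2+\Omega(f,g),$$
where
$$\Gamma=\|(f-g)X\|^2+2\langle(f-g)X,\xi\rangle-2\langle(f-g)X',\xi'\rangle$$
does not depend on the coupling.

Let $u=\|\tilde Y-\tilde Y'\|=\|Z_0+\xi-\xi'\|$, so that $z\le u+3B$. Replacing $fZ$ and $gZ$ by $Z_0$ and using Lemma 2, we obtain
$$\big|\,\|Y-Y'\|^2-\Gamma-u^2\big|\le C\kappa^2(u+B)^2+C\eta(u+B). \tag{6}$$

Apply (6) to two couplings. In the first, $(\tilde Y,\tilde Y')$ is optimal, so its value of $u$ is $D(a,b)\le2B$. In the second, $(Y,Y')$ is the optimal plan that defines $\sigma_c$. The second coupling has no larger a value of $\|Y-Y'\|$, so its $u$ satisfies
$$u^2\le D(a,b)^2+C\kappa^2(u+B)^2+C\eta(u+B).$$
For small $\kappa$ this gives first $u\le CB$, and then
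$$u\le D(a,b)+C\big(\kappa B+\sqrt{\eta B}\big). \tag{7}$$

Keep the second coupling, and mark $\sigma_c$ by $X$ and
$$\xi_c=(1-\alpha)\xi+\alpha(\xi'-gZ).$$
This is a marking with the stated stencil, and its radius is at most $CB$. Moreover,
$$X_0+\xi_c=(1-\alpha)\tilde Y+\alpha\tilde Y'+\alpha(Z_0-gZ).$$
The last term has norm at most $C\kappa^2B$. Together with (7), this proves (2). ∎

### 3.3 Error analysis

The radius in Lemma 3 grows by a constant factor. We prevent this factor from compounding by choosing new markings after each refinement.

**Proposition 1.** *Fix a contractive scheme of order $q$ and a grid time $t$ of level $R$. Suppose that on $[t-Kh,t+Kh]$ the process satisfies (G) and is $C^r$ with constant $A$, where $1<r\le\min(q,3)$. Suppose that the snapshot errors there are at most $\varepsilon$. There is $c_0>0$, depending only on the scheme, such that $\Lambda h\le c_0$ implies*
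$$W_2(\nu_t^{(R)},\mu_t)\le C(\varepsilon+\ell+Ah^r).$$

*Proof.* Move $t$ to $0$. We inductively mark each $\nu^{(k)}_s$ with $|s|\le Kh_k$, using evaluation at $s$ as its stencil. Let $E_k$ be the largest radius at level $k$, and let $e_k$ be the largest $D$-distance between consecutive marked measures. Optimal couplings with the true snapshots give $E_0\le\varepsilon$ and $e_0\le2\varepsilon$. Put
$$\kappa_k=\sqrt{\Lambda h_k},\qquad\eta_k=Ah_k^r,\qquad B_k=E_k+\ell+\eta_k,\qquad\delta_k=\kappa_kB_k+\sqrt{\eta_kB_k}.$$

One refinement of this block uses a bounded number of averages. Apply Lemma 3, at spacing $h_k$, to each of them. Every node receives a marking of radius at most $CB_k$, and (2) holds with error $C\delta_k$. By contractivity, consecutive outputs are within $\rho e_k+C\delta_k$ in $D$. By (2) and induction over the averages, any two nodes are within $C(e_k+\delta_k)$. In particular, each output $\sigma$ satisfies
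$$W_2(\tilde\sigma,\mu_0)\le E_k+C(e_k+\delta_k). \tag{8}$$

Let such an output have time $s$, stencil $f$ and marking $(X,\xi)$. Since the scheme has order $q\ge r$, we have $\|fX-X_s\|\le C\eta_k$. Choose a copy $X'$ such that $X'_0$ is optimally coupled with $X_0+\xi$, and put
$$\xi'=fX+\xi-X'_s.$$
This marks $\sigma$ with evaluation at $s$ as its stencil. For $Z=X-X'$ we have $\|Z_0\|\le2\|\xi\|\le CB_k$, and
$$(X'_0+\xi')-(X_0+\xi)=(fX-X_s)+(Z_s-Z_0).$$
By Lemma 2, the right side has norm at most $C\delta_k$. Thus the pull-back moves by at most $C\delta_k$, and $\|\xi'\|\le W_2(\tilde\sigma,\mu_0)+C\delta_k$. With (8) we conclude that
$$e_{k+1}\le\rho e_k+C\delta_k,\qquad E_{k+1}\le E_k+C(e_k+\delta_k). \tag{9}$$

Let $B=\max_{k\le R}B_k$, which is finite. Both $\kappa_k$ and $\sqrt{\eta_k}$ decay at least like $2^{-k/2}$, so
$$\sum_{k<R}\delta_k\le C\big(\kappa_0B+\sqrt{\eta_0B}\big).$$
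Summing (9) gives
$$B\le C(\varepsilon+\ell+\eta_0)+C\kappa_0B+C\sqrt{\eta_0B}.$$
Choose $c_0$ so that $C\kappa_0\le1/2$. Then $B\le C(\varepsilon+\ell+\eta_0)$. Finally, $W_2(\nu^{(R)}_0,\mu_0)\le E_R\le B$. ∎

*Proof of Theorem 1.* Use Lemma 1(b) with $\tau=C_1h/c_0$, and apply Proposition 1. For the limit curve, let $R\to\infty$ along grid times tending to $t$. ∎

### 3.4 Optimality

Let $\mathcal H_r$ be the class of processes with values in $[0,1]^d$ that are $C^r$ and satisfy (H), with $A=L=1$. In an *experiment with budget $N$*, one fixes $N$ times in $[-1,2]$ and observes an independent cell at each.

**Theorem 2.** *Let $1<r\le3$.*

*(a) Every reconstruction method has worst-case error at least $c(\varepsilon+Ah^r)$ under the hypotheses of Theorem 1, with either (D) or (H).*

*(b) For $d\ge5$ and large $N$, the minimax value of $\sup_{t\in[0,1]}\mathbb E\,W_2(\hat\nu_t,\mu_t)$ over $\mathcal H_r$, among all experiments with budget $N$ and all estimators, has order $N^{-r/(rd+1)}$. The four-point scheme attains this order from equally spaced snapshots, and so does WLR when $r\le2$. Here the constants may also depend on $d$.*

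*Proof.* The lower bounds use the standard two-point and Assouad methods (Tsybakov, 2009). Let $\mathbf e$ be the first coordinate vector.

(a) For a small absolute constant $c$, the deterministic paths
$$X_t^\pm=\pm\big(\varepsilon+cAh^r\sin(\pi t/h)\big)\mathbf e$$
are $C^r$ with constant $A$. They satisfy (D) and (H) with linear potentials. Both are consistent with the data $\hat\mu_j=\delta_0$, and they are $2(\varepsilon+cAh^r)$ apart at $t=h/2$.

(b) Put $h=N^{-1/(rd+1)}$ and sample $n=\lfloor Nh/4\rfloor$ cells at each time $jh$. For $d\ge5$, an empirical measure on the cube has expected $W_2$ error at most $Cn^{-1/d}\le Ch^r$ (Fournier and Guillin, 2015). Only boundedly many snapshots enter Theorem 1 at a given time, which proves the upper bound.

For the lower bound, some open interval in $[0,1]$ of length $h$ contains at most $2Nh=2h^{-rd}$ observation times. Let $t_0$ be its center. Divide the cube into $m=\lceil h^{-r}\rceil^d$ equal cubes, with side $b\in[h^r/2,h^r]$ and centers $x_i$. Choose smooth functions $\chi$ and $\zeta$, supported in $(-\frac12,\frac12)$ and $(-\frac12,\frac12)^d$ respectively, such that $|\chi|\le\chi(0)=1$ and $\zeta(y)=y_1$ for $|y|\le1/4$.

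Given signs $s_1,\dots,s_m$, choose $i$ uniformly and let
$$X_t=x_i+s_i\,ch^r\chi\Big(\frac{t-t_0}h\Big)\mathbf e .$$
For $c\le1/8$ this process follows the gradient of
$$\psi_t(x)=ch^{r-1}\chi'\Big(\frac{t-t_0}h\Big)\sum_is_i\,b\,\zeta\Big(\frac{x-x_i}b\Big).$$
Gradient increments are at most $Cch^{r-1}\min(1,|x-y|/h^r)\le Cc|x-y|^{1-1/r}$. For small $c$, the process therefore belongs to $\mathcal H_r$.

Choose the signs independently and uniformly. Each particle goes unobserved during the interval with probability at least $(1-1/m)^{2m}\ge1/16$. Hence any estimate of the signs gets an expected fraction of at least $1/32$ wrong. Sign vectors that differ in a fraction $p$ of their entries give measures at distance $2ch^r\sqrt p\ge2ch^rp$ at time $t_0$. Projecting an estimator onto the nearest of these measures at most doubles its error. Its average risk is therefore at least $ch^r/32$. ∎

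## 4 RECOVERY OF SPLITTING TRAJECTORIES

Banerjee et al. (2025) trace individual particles by computing OT between consecutive refined clouds. Accordingly, a *trajectory process* of level $R$ is a random path $Y$ that is linear between grid times, has laws $\nu^{(R)}_t$ at those times, and couples consecutive laws optimally. Put
$$\operatorname{osc}(t,\delta)=\sup\{\|V_s-V_{s'}\|:\ |s-t|<\delta,\ |s'-t|<\delta\}.$$

**Theorem 3.** *Assume (D) and $(1+L)h\le c$. Let $Y$ be a trajectory process of WLR, of any degree $M\ge1$ and any level $R$. Then $X$ and $Y$ can be coupled so that*
$$\Big\|\sup_{0\le t\le1}|Y_t-X_t|\Big\|\le Ce^{2L}\Big(\frac\varepsilon h+\int_0^1\operatorname{osc}(t,Ch)\,dt\Big).$$
*The constants depend only on $M$. If $X$ is $C^r$ with constant $A$ and $1<r\le2$, the integral is at most $CAh^{r-1}$.*

For the example $X_t=(t-S)_+U$, the integral is $O(\sqrt h)$ for every law of $S$, and it is $O(h)$ if $S$ is deterministic. The proof combines the Hamilton–Jacobi duality of OT (Villani, 2008) with the classical uniqueness argument for one-sided Lipschitz fields (Filippov, 1988).

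*Proof.* **Step 1: a comparison field.** Fix an integer $j$ with $0\le j\le\lceil1/h\rceil$. Put $I=[jh-2Kh,jh+2Kh]$ and $s=jh-K'h$, where $K'=\max(4K,12/c_0)$. Let $o_j$ be the oscillation of $V$ in $L^2$ on $[jh-K'h,jh+K'h]$. For $t\in I$ we have $t-s\ge K'h/2$, and $L(t-s)\le1/2$ if $c$ is small. Define
$$\phi_t(y)=\min_x\Big\{\psi_s(x)+\frac{|y-x|^2}{2(t-s)}\Big\}.$$
The objective is strongly convex. Its minimizer $x_t(y)$ is characterized by $y\in x+(t-s)\partial\psi_s(x)$, and it is Lipschitz in $y$ with constant $(1-L(t-s))^{-1}$. By the envelope theorem, $\phi$ is $C^1$ and
$$u_t(y):=\nabla\phi_t(y)=\frac{y-x_t(y)}{t-s},\qquad\partial_t\phi_t+\tfrac12|u_t|^2=0.$$
It follows that $u_t$ is Lipschitz with constant $3/(t-s)\le\Lambda_0:=6/(K'h)$, and that
$$(u_t(y)-u_t(y'))\cdot(y-y')\ge-2L|y-y'|^2. \tag{10}$$
Moreover, $u$ equals $p$ along each line $t\mapsto x+(t-s)p$ with $p\in\partial\psi_s(x)$, and such a line passes through every point.

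In particular, $P_t=X_s+(t-s)V_s$ follows $u$. Since $\|X_t-P_t\|\le(t-s)o_j$,
$$\|V_t-u_t(X_t)\|\le4o_j\qquad(t\in I). \tag{11}$$
By Lemma 1(a), Proposition 1 applies to $P$ with $A=\ell=0$. The snapshots in $I$ are within $\varepsilon+Cho_j$ of the laws of $P$. Hence, at the level-$R$ grid times $t\in[jh,(j+1)h]$,
$$W_2(\nu^{(R)}_t,\mu_t)\le C(\varepsilon+ho_j). \tag{12}$$

**Step 2: WLR follows the comparison field.** Along any path $\gamma$ of finite energy on $[t_0,t_1]\subset I$,
$$\int_{t_0}^{t_1}|\dot\gamma-u_t(\gamma)|^2dt=\int_{t_0}^{t_1}|\dot\gamma|^2dt-2\phi_{t_1}(\gamma_{t_1})+2\phi_{t_0}(\gamma_{t_0}). \tag{13}$$
Define the *defect* of two measures at times $t_0<t_1$ as the minimum of
$$\Big(\frac1{t_1-t_0}\int_{t_0}^{t_1}\|\dot\gamma_t-u_t(\gamma_t)\|^2dt\Big)^{1/2}$$
over random paths joining them. By (13), straight motion along any optimal plan attains this minimum.

For a straight path, put $w_t=\dot\gamma-u_t(\gamma_t)$. The line through $\gamma_t$ along which $u$ is constant is at distance $|t'-t||w_t|$ from $\gamma_{t'}$ at time $t'$. Therefore
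$$|w_{t'}|\le(1+\Lambda_0|t'-t|)\,|w_t|. \tag{14}$$
Thus, on an optimal edge of duration at most $h_k$, the value of $\|w_t\|$ at every time is at most $1+\Lambda_0h_k$ times the defect of the edge.

After midpoint insertion, each new pair is joined by half of an old edge. After any further averaging round, each new pair is joined by two half-edges glued at their common measure. So each round multiplies the largest defect by at most $1+\Lambda_0h_k$. Over all levels, the factor is at most
$$\prod_{k\ge0}(1+\Lambda_0h_k)^M\le e^{2M\Lambda_0h}\le C.$$

At level zero, join consecutive snapshots by $X_t+\xi_t$, where $\xi_t$ linearly interpolates errors of norm at most $\varepsilon$. By (11), their defect is at most $2\varepsilon/h+4o_j+\Lambda_0\varepsilon$. Locality and one more use of (14) now give
$$\|\dot Y_t-u_t(Y_t)\|\le C(\varepsilon/h+o_j)\quad\text{for a.e. }t\in[jh,(j+1)h]. \tag{15}$$

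**Step 3: integration backward in time.** On each interval $[jh,(j+1)h)$, use the field constructed for that $j$. Let $m=\lceil1/h\rceil$ and choose a level-$R$ grid time $t_*\in[mh,(m+1)h)$. Couple the two processes so that $(X_{t_*},Y_{t_*})$ is optimal. By (10) and Grönwall's inequality, almost surely
$$\sup_{0\le t\le t_*}|Y_t-X_t|\le e^{2Lt_*}\Big(|Y_{t_*}-X_{t_*}|+\int_0^{t_*}\big(|\dot Y_t-u_t(Y_t)|+|V_t-u_t(X_t)|\big)dt\Big).$$
By (11), (12) and (15), the right side has norm at most $Ce^{2L}(\varepsilon/h+h\sum_{j\le m}o_j)$. Finally, $o_j\le\operatorname{osc}(t,Ch)$ whenever $|t-jh|\le2h$. Hence $h\sum_jo_j\le C\int_0^1\operatorname{osc}(t,Ch)\,dt$. ∎

## 5 THE FOUR-POINT SCHEME HAS ORDER EXACTLY THREE

In (5), three numbers $\Omega_{ij}$ are determined by the three coefficients of a Wronskian. For cubic Taylor polynomials there are six numbers and only five coefficients. One combination is therefore uncontrolled. In the following example it appears as a rotation by an angle of order $h^3$, an effect of the curvature of Wasserstein space (Otto, 2001). When the points are spaced at that scale, optimal transport shifts their labels.

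**Theorem 4.** *In $\mathbb R^2$, let $X$ follow the gradient of*
$$\psi_t(x)=\tfrac12(x_1^2-x_2^2)+t\,x_1x_2,$$
*with $X_0$ uniform on the vertices of a regular $n$-gon inscribed in the unit circle. Take $n=\lfloor24\pi h^{-3}\rfloor$ and exact snapshots. For small $h$, the plans that define the four-point value $\nu_{h/2}$ are unique, and*
$$W_2(\nu_{h/2},\mu_{h/2})=(1+o(1))\,\frac{h^3}{24}\qquad(h\to0).$$

The potential is fixed, and every time derivative of $X$ is bounded independently of $n$.

*Proof.* Put
$$S_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Q_\theta=e^{\theta J}.$$
Write $\operatorname{rot}(G)J$ for the antisymmetric part of a matrix $G$. We have $X_t=\Phi_tX_0$, where $\dot\Phi_t=(S_0+tS_1)\Phi_t$. Since $S_1S_0=-S_0S_1=J$,
$$\Phi_t=\mathrm{Id}+tS_0+\tfrac{t^2}2(S_1+\mathrm{Id})+\tfrac{t^3}6(J+S_0)+O(t^4).$$
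For $s,t=O(h)$, multiplication gives
$$\operatorname{rot}(\Phi_s^\top\Phi_t)=\tfrac16(t-s)^3+O(h^4). \tag{16}$$

Let $\mathcal V$ be the vertex set, and put $\theta=2\pi/n=(1+o(1))h^3/12$. We first establish a matching rule. Suppose that $F,G=\mathrm{Id}+O(h)$ and
$$\operatorname{rot}(F^\top G)=(m+\beta+o(1))\theta,$$
with a fixed integer $m$ and a fixed $|\beta|<1/2$. We claim that, for small $h$, the unique optimal plan between the uniform measures on $F\mathcal V$ and $G\mathcal V$ sends $Fv$ to $GQ_{-m\theta}v$.

Write $H=F^\top GQ_{-m\theta}=\Sigma+\omega J$, where $\Sigma=\mathrm{Id}+O(h)$ is symmetric and $\omega=(\beta+o(1))\theta$. For any permutation $v\mapsto v'$ of $\mathcal V$,
$$\sum_v\big(v\cdot Hv-v\cdot Hv'\big)=\sum_v\Big(\tfrac12(v-v')\cdot\Sigma(v-v')+\omega\,v\cdot J(v-v')\Big).$$
Each summand is at least $|v-v'|\big(\frac{1-O(h)}2|v-v'|-|\omega|\big)$. This is positive whenever $v'\ne v$, because then $|v-v'|\ge(1-o(1))\theta$. Birkhoff's theorem proves the claim.

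By (16), consecutive snapshots have $m=2$ and $\beta=0$. The two extrapolations of the four-point scheme are therefore uniform on $F\mathcal V$ and $G\mathcal V$, where
$$F=\tfrac98\Phi_0-\tfrac18\Phi_{-h}Q_{2\theta}=F_0-\tfrac\theta4J+O(h^4),$$
$$G=\tfrac98\Phi_h-\tfrac18\Phi_{2h}Q_{-2\theta}=G_0+\tfrac\theta4J+O(h^4).$$
Here $F_0$ and $G_0$ are the same combinations without the rotations. Using (16) again,
$$\operatorname{rot}(F^\top G)=\frac{81-72-72+27}{64}\cdot\frac{h^3}6+\frac\theta2+O(h^4)=\Big(-\frac58+o(1)\Big)\theta .$$
The matching rule applies with $m=-1$ and $\beta=3/8$. The linear four-point rule reproduces cubics, so $(F_0+G_0)/2=\Phi_{h/2}+O(h^4)$. The inserted cloud is thus the image of $\mathcal V$ under
$$\tfrac12(F+GQ_\theta)=\Phi_{h/2}Q_{\theta/2}+O(h^4).$$
Its points lie halfway between those of the true cloud, up to an error $o(\theta)$. The distance between the two measures is therefore $(1+o(1))\theta/2$. Later refinements keep this value. ∎

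**Remark (transport splines).** The same threshold holds for local versions of the splines of Chewi et al. (2021). Chain consecutive optimal plans into $(Y_j)$ and return the law of $\sum_jw_jY_j$, where finitely many fixed weights reproduce cubics at time $h/2$.

For the upper bound, mark each $Y_j$ by a copy $X^j$, and put $B=C(\varepsilon+Ah^r)$. Estimate (7) gives $\|X^j_0-X^{j+1}_0\|\le CB$. Lemma 2 then gives $\|Y_j-X^0_{jh}\|\le CB$, so the bound of Theorem 1 holds at $h/2$.

For the lower bound, use the example above with $n=\lfloor12\pi h^{-3}\rfloor$. The chained points are $\Phi_{jh}Q_{-j\theta}v$, and their combination is $\Phi_{h/2}Q_{-\theta/2}v+O(h^4)$. The error is $(1+o(1))h^3/12$, however high the polynomial degree that the weights reproduce.

## 6 CONCLUSIONS

For densely sampled potential flows with semiconvex potentials or suitably Hölder gradients, consecutive OT averaging reconstructs the population at the best possible worst-case rate. This holds up to smoothness two for WLR and up to smoothness three for the four-point scheme. Repeated matching amplifies the noise only by a constant, in every dimension and at every refinement level. Under semiconvexity, WLR also recovers the law of the trajectories through division.

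Several questions remain. Our estimates concern $W_2$, exact transport solves and interior times. We do not claim that the trajectory rate of Theorem 3 is optimal. Its proof uses convex averaging and does not cover the four-point scheme. Finally, Section 5 rules out fourth order for the four-point scheme and for local transport splines, but not for every possible composition of OT averages.
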